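# Minimax Analysis of Weights-Only Continual Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continual learning (CL) of $T$ fixed design linear regression tasks by an agent whose only long-term memory is its weight vector. The update may be any function of the current design and residuals, so penalties of every shape are allowed. For diagonal covariance matrices with eigenvalues in $[1/\kappa,1]$, we determine the smallest worst-case ratio between the agent's excess risk and that of joint learning. Up to powers of $\log\kappa$, this ratio is
$$\min\{T,\ (\kappa T)^{1/3},\ \kappa\}.$$
It becomes $\min\{T,\kappa\}$ if the first task is fitted by least squares, and $\min\{\sqrt{\kappa T},\kappa\}$ if the updates are also linear. For two tasks, the three ratios are asymptotic to $2\log\kappa/\log\log\kappa$, $2c_*\log\kappa$ with $c_*\approx0.214$, and $\sqrt\kappa/4$. Thus a non-quadratic penalty can replace stored curvature on short task sequences, but not on long ones. The optimal agent deliberately biases its weights to tell later tasks how reliable they are.

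## 1 Introduction

A *continual learning* (CL) agent meets its tasks one at a time and carries a limited memory between them. It must avoid both *forgetting* old tasks and *intransigence* towards new ones. The cheapest memory is the model itself. Methods such as elastic weight consolidation (EWC; Kirkpatrick et al., 2017) also store curvature, which records how well each weight has been determined.

Li et al. (2023) analyzed the cheapest option in linear regression. Their algorithm, $\ell_2$-regularized CL ($\ell_2$-RCL), fits the first task by ordinary least squares (OLS) and then penalizes the squared distance from the stored weights. They found two tasks on which it fails for every penalty strength, and conjectured that Hessian information would remove the failure. Later work showed that Hessian information is enough (Zhao et al., 2024; Li et al., 2025).

The lower bounds in these papers concern quadratic penalties. They leave open whether the failure comes from the shape of the penalty or from the missing memory. We therefore ask: *how close to joint learning can any update rule come if it remembers only the weights?*

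**Contributions.** We answer this question for tasks with a known common eigenbasis.

1. An $\ell_1$-penalty solves the hard instance of Li et al. (2023) with excess risk $O(\log n/n)$, and it stores no curvature (Proposition 1 and Example 4).
2. We find the optimal ratio to joint learning for every number of tasks and every condition number, up to logarithmic factors (Theorem 2). The lower bound covers nonlinear, discontinuous and randomized updates. For a range of horizons, fitting the first task by OLS loses a polynomial factor, whatever the agent does afterwards.
3. For two tasks we find the optimal ratios with their leading constants (Theorem 3). We also show that the gain can disappear when the eigenbasis is unknown (Example 6).

Appendix A contains the proofs.

## 2 Preliminaries

**A sequence of linear regression tasks.** There are $T\ge2$ tasks. Task $t$ has a design $X^{(t)}\in\mathbb R^{n\times d}$, labels $y^{(t)}=X^{(t)}w^*+\varepsilon^{(t)}$, and covariance matrix $H^{(t)}:=\frac1nX^{(t)\top}X^{(t)}$. Its excess risk is
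$$\mathcal R_t(w):=(w-w^*)^\top H^{(t)}(w-w^*).$$

**Weights-only continual learning.** A *weights-only learner* starts from $w^{(0)}=0$ and computes
$$w^{(t)}=w^{(t-1)}+G_t\big(X^{(t)},\ y^{(t)}-X^{(t)}w^{(t-1)},\ \omega\big).\tag{1}$$
The maps $G_t$ are arbitrary measurable functions. The random seed $\omega$ is independent of the data and is shared by all tasks.

**Remark (Dependence on residuals).** Apart from the time index and the seed, (1) says that the learner keeps only $w^{(t-1)}$ and that its update commutes with translations of the parameter space. Some restriction is necessary, because a real number can hide a whole dataset in its digits. The form (1) includes every method
$$w^{(t)}\in\arg\min_w\ \tfrac1n\|y^{(t)}-X^{(t)}w\|_2^2+\Omega_t(w-w^{(t-1)}),$$
where $\Omega_t$ may be nonconvex and may be tuned using the current design and residuals. It also includes early-stopped gradient methods. It excludes EWC, which stores a second vector, and weight decay towards the origin after the first task.

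**Three classes of learners.** We compare three nested classes.

- The class $\mathsf{all}$ contains every learner (1).
- The class $\mathsf{ols}$ contains those for which $w^{(1)}$ is the minimum-norm OLS solution.
- The class $\mathsf{lin}$ contains the deterministic members of $\mathsf{ols}$ whose updates are linear in the residual. It includes $\ell_2$-RCL with any preset schedule of strengths.

**$\ell_1$-Regularized continual learning.** We define $\ell_1$-RCL as the member of $\mathsf{ols}$ that, for $t\ge2$, computes
$$w^{(t)}=\arg\min_w\ \frac1n\|y^{(t)}-X^{(t)}w\|_2^2+2\sigma\sum_i\sqrt{\frac{2\lambda_i^{(t)}\log(T/\lambda_i^{(t)})}{n}}\ \big|w_i-w_i^{(t-1)}\big|.\tag{2}$$
Here $\sigma^2$ is the noise variance and $\lambda_i^{(t)}:=H^{(t)}_{ii}\le1$. Coordinates with $\lambda_i^{(t)}=0$ are left unchanged. The penalty uses no information about earlier designs.

**Forgetting and intransigence.** Following Li et al. (2023), set
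$$\mathcal F:=\sum_{t<T}\big(\mathcal R_t(w^{(T)})-\mathcal R_t(w^{(t)})\big),\qquad\mathcal I:=\sum_{t\le T}\mathcal R_t(w^{(t)}).$$
Their sum is the joint excess risk of $w^{(T)}$.

## 3 Main Results

### 3.1 Assumptions

**Assumption 1 (Fixed design and Gaussian noise).** The designs are fixed. The noise vectors $\varepsilon^{(t)}\sim\mathcal N(0,\sigma^2I)$ are independent, and $\sigma>0$ is known.

**Assumption 2 (Known common eigenbasis).** Each $H^{(t)}$ is diagonal, with entries $\lambda_i^{(t)}\in[0,1]$.

The examples in Li et al. (2023) are diagonal. Our upper bounds also apply to commuting matrices whose nonzero eigenvalues are simple, since each task then reveals the eigenvectors needed for its own update.

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $a\wedge b=\min\{a,b\}$ and $\mathbb E[U;A]=\mathbb E[U\mathbf 1_A]$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\xi,\xi',\xi_1,\xi_2,\dots$ are independent standard Gaussian variables.

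### 3.2 Risk Bounds for $\ell_1$-RCL

Joint learning (JL) applies minimum-norm OLS to the pooled data. After $t$ tasks its expected joint excess risk is $\frac{\sigma^2}{n}\operatorname{rank}(H^{(1)}+\dots+H^{(t)})$. For a bounded number of tasks, $\ell_1$-RCL loses only a logarithmic factor against this baseline.

**Proposition 1 (A risk bound for $\ell_1$-RCL).** *Under Assumptions 1 and 2, the learner (2) satisfies*
$$\mathbb E\mathcal F\le\frac{\sigma^2}n\sum_{t<T}\operatorname{tr}H^{(t)},\qquad\mathbb E\mathcal I\le\frac{\sigma^2}n\sum_{t\le T}\ \sum_{i:\lambda_i^{(t)}>0}\Big(2+4\log\frac T{\lambda_i^{(t)}}\Big).$$
*Moreover, whenever $\bar\lambda_i:=\max_{s\le t}\lambda_i^{(s)}>0$,*
$$\mathbb E\big(w_i^{(t)}-w_i^*\big)^2\le\frac{\sigma^2}{n\bar\lambda_i}\Big(3+4\log\frac T{\bar\lambda_i}\Big).\tag{3}$$

**The effect of the $\ell_1$-penalty.** These bounds require no alignment between the spectra of the tasks. The update moves a weight only when it lies outside a confidence interval computed from the new task. Accurate weights are therefore rarely disturbed, and clearly inaccurate ones are corrected.

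### 3.3 Optimal Risk Bounds for Weights-Only Learning

Fix $n$ and $\sigma$. The *competitive ratio* of a learner is
$$\sup\ \frac{\mathbb E\sum_{s\le t}\mathcal R_s(w^{(t)})}{\sigma^2d/n}.\tag{4}$$
The supremum is over dimensions $d\le n$, times $t\le T$, parameters $w^*\in\mathbb R^d$, and designs satisfying Assumption 2 with every $\lambda_i^{(s)}\in[1/\kappa,1]$. The denominator is the risk of JL. The learner may know $T$ and $\kappa$.

As in the definition of intransigence, intermediate models are evaluated too. This forces the stored vector to be a usable model at all times. Let $\mathrm{CR}_{\mathsf{lin}}$, $\mathrm{CR}_{\mathsf{ols}}$ and $\mathrm{CR}_{\mathsf{all}}$ denote the infimum of (4) over each class.

**Theorem 2 (Optimal competitive ratios).** *Suppose that Assumptions 1 and 2 hold. For all $T,\kappa\ge2$,*
$$\begin{aligned}\mathrm{CR}_{\mathsf{lin}}(T,\kappa)&=\tilde\Theta\big(\min\{\sqrt{\kappa T},\ \kappa\}\big),\\ \mathrm{CR}_{\mathsf{ols}}(T,\kappa)&=\tilde\Theta\big(\min\{T,\ \kappa\}\big),\\ \mathrm{CR}_{\mathsf{all}}(T,\kappa)&=\tilde\Theta\big(\min\{T,\ (\kappa T)^{1/3},\ \kappa\}\big),\end{aligned}$$
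*where $\tilde\Theta(\Psi)$ denotes a quantity between $c\Psi/\log^3\kappa$ and $C\Psi\log^4\kappa$.*

The theorem has four regimes.

| | $T\le\sqrt\kappa$ | $\sqrt\kappa\le T\le\kappa$ | $\kappa\le T\le\kappa^2$ | $T\ge\kappa^2$ |
|---|---|---|---|---|
| $\mathsf{lin}$ | $\sqrt{\kappa T}$ | $\sqrt{\kappa T}$ | $\kappa$ | $\kappa$ |
| $\mathsf{ols}$ | $T$ | $T$ | $\kappa$ | $\kappa$ |
| $\mathsf{all}$ | $T$ | $(\kappa T)^{1/3}$ | $(\kappa T)^{1/3}$ | $\kappa$ |

**The effect of stored curvature.** A learner that also stores the diagonal of $\sum_{s\le t}H^{(s)}$ can reproduce JL exactly. Theorem 2 therefore measures the value of this second vector. It is worth only a logarithmic factor when $T$ is bounded. When $T\ge\kappa^2$, no weights-only learner improves by more than logarithmic factors on the plain average of the per-task OLS solutions.

**The effect of an OLS start.** A ratio of $T$ can be obtained, with hindsight, by keeping the single most informative task in each direction. For $T\le\kappa$, no penalty does substantially better after an OLS start. The proof shows that an update which preserves very accurate weights cannot remove an error somewhat below the noise level of one task, even over many tasks.

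**The effect of deliberate bias.** The optimal learner avoids this obstacle by adding a detectable offset to each poorly determined weight. Later tasks read the offset, learn that the weight is safe to change, and remove the offset as evidence accumulates. At $T=\kappa$ this lowers the ratio from $\tilde\Theta(\kappa)$ to $\tilde\Theta(\kappa^{2/3})$, with the error caused by the offsets included.

Deliberate bias helps even with two tasks, where we can identify the constants.

**Theorem 3 (Sharp ratios for two tasks).** *Suppose that Assumptions 1 and 2 hold. Then*
$$\mathrm{CR}_{\mathsf{lin}}(2,\kappa)=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa},$$
*and $\ell_2$-RCL attains this value. As $\kappa\to\infty$,*
$$\mathrm{CR}_{\mathsf{ols}}(2,\kappa)=(2c_*+o(1))\log\kappa,\qquad\mathrm{CR}_{\mathsf{all}}(2,\kappa)=(2+o(1))\frac{\log\kappa}{\log\log\kappa},$$
*where $c_*:=\max_{s>0}s^{-2}\,\mathbb E[\xi^2;|\xi|\le s]\approx0.214$.*

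### 3.4 Examples

**When does changing the penalty prevent catastrophic forgetting?** Li et al. (2023, Section 3.4) proved that $\ell_2$-RCL has excess risk $\Omega(1)$ on the following instance, for every penalty strength.

**Example 4.** *Let $T=2$, $\sigma=1$, $H^{(1)}=\operatorname{diag}(1,n^{-2},0,\dots)$ and $H^{(2)}=\operatorname{diag}(n^{-1},n^{-1},0,\dots)$. For every $w^*$, $\ell_1$-RCL satisfies $\mathbb E\mathcal F\le2/n$ and $\mathbb E\mathcal I=O(\log n/n)$.*

Li et al. (2025) proved a trade-off between risk and the rank of a quadratic penalty in a one-hot random design. Up to a logarithmic factor, the $\ell_1$-penalty removes that trade-off.

**Example 5.** *Let $T=2$, and draw the inputs of each task from an arbitrary distribution on the standard basis vectors, independently of the Gaussian noise. The expected joint population excess risk of $\ell_1$-RCL is at most $6+8\log(2n)$ times that of JL.*

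**When is $\ell_2$-RCL already optimal?** Commutativity alone does not give these gains. In the next example the second task reveals nothing about the eigenbasis of the first.

**Example 6.** *Let $d\le n$ be even, $H^{(2)}=\kappa^{-1/2}I$ and $H^{(1)}=\Pi+\kappa^{-1}(I-\Pi)$. For every learner in $\mathsf{ols}$, there is an orthogonal projection $\Pi$ of rank $d/2$ for which its risk ratio to JL is at least*
$$1+\Big(1-\sqrt{2/d}\Big)\frac{(\sqrt\kappa-1)^2}{4\sqrt\kappa}.$$

As $d\to\infty$, this tends to $\mathrm{CR}_{\mathsf{lin}}(2,\kappa)$, which $\ell_2$-RCL attains in any basis.

## 4 Related Works

**Continual learning in practice.** EWC (Kirkpatrick et al., 2017) weights a quadratic penalty by stored curvature. An $\ell_1$-penalty on the change of the weights appears in transfer learning, where it exploits a sparse difference between tasks (Takada and Fujisawa, 2020). Our use of it involves no sparsity assumption.

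**Continual learning in theory.** The closest works are Li et al. (2023), Zhao et al. (2024) and Li et al. (2025). Zhao et al. showed that a quadratic penalty built from past covariances attains the rate of JL, while an isotropic one can be worse by an unbounded factor. Li et al. (2025) related the risk to the rank of the penalty matrix. Our lower bounds hold for every update of the form (1), and our upper bounds improve polynomially on all linear ones.

Evron et al. (2022) studied forgetting without regularization. Levinstein et al. (2025), Karpel et al. (2026) and Karpel and Soudry (2026) studied the choice of regularization strength for randomly drawn tasks. Our task sequence is chosen adversarially. Chen et al. (2022) proved memory lower bounds, counted in bits, for PAC learning.

**Adaptive estimation and signaling.** Thresholding one estimator against another at a logarithmic cost is a classical idea (Bickel, 1983; Lepskii, 1990; Brown and Low, 1996). Armstrong et al. (2023) use soft thresholding to combine two estimators under an unknown bias. Proposition 1 and the testing step in Theorem 3 adapt these ideas.

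Using an action to inform a later decision maker goes back to Witsenhausen (1968). Mitter and Sahai (1999) showed that it can beat linear control by an unbounded factor. Our optimal learner combines this idea with a randomized counter, in the spirit of Morris (1978). The characteristic function step in Lemma 7 follows the method of Esseen (1966).

Our scalar problem also differs from two neighboring ones. In heteroskedastic mean estimation (Compton and Valiant, 2024), all observations are retained and their variances are unknown. In finite-state estimation (Berg et al., 2024), memory is limited by the number of states.

## 5 Conclusion

We determined the cost of remembering only the weights in fixed design continual regression. On short task sequences, the failure of $\ell_2$-RCL comes mainly from its quadratic penalty. On long sequences, it comes from the missing memory. In between, the weights can carry part of the missing information in a deliberate bias.

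Two questions remain open. The first is to close the logarithmic gaps in Theorem 2. The second concerns dimension. Our lower bounds use one-dimensional tasks, so they settle the best dimension-free guarantee. With many active coordinates, a learner might do better by coding across them.

## Appendix A: Missing Proofs

### A.1 Reduction to One Coordinate

Measure weights in units of $\sigma\sqrt{\kappa/n}$. For a fixed coordinate $i$, the OLS estimate from task $t$ is
$$y_t=\theta+\xi_t/\sqrt{\lambda_t},\qquad\lambda_t:=\kappa\lambda_i^{(t)}\in[1,\kappa].$$
We call $\lambda_t$ the *precision* of the task. A scalar learner has the form
$$w_t=w_{t-1}+G_t(\lambda_t,\,y_t-w_{t-1},\,\omega).$$
Put $e_t:=w_t-\theta$ and $\Lambda_t:=\lambda_1+\dots+\lambda_t$. The ratio of the scalar learner is $R:=\sup\Lambda_t\,\mathbb Ee_t^2$, with the supremum over $t\le T$, $\theta$ and the precisions.

Running a scalar learner in every coordinate gives competitive ratio at most $R$. Conversely, restrict any learner to $d=1$ and $X^{(t)}=(\sqrt{n\lambda_t/\kappa},0,\dots,0)^\top$. The last $n-1$ residuals are pure noise. They can be moved into the seed, and for a linear learner they only add variance. It therefore suffices to prove Theorems 2 and 3 for scalar learners.

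In the lower bounds we draw $\theta\sim\mathcal N(0,1)$, independently of the seed and the noise. Given $(y_1,\omega)$, the error $e_1$ is Gaussian with variance $1/(1+\lambda_1)$. Hence $R\ge1/2$, and
$$\text{given }\omega,\text{ the density of }e_1\text{ is at most }\sqrt{\lambda_1}.\tag{5}$$

Fix the seed. While the tasks have precision $\lambda$, the rescaled error $x_t:=\sqrt\lambda\,e_t$ follows the chain
$$x_t=x_{t-1}+g_t(\xi_t-x_{t-1}),\tag{6}$$
where $g_t(z):=\sqrt\lambda\,G_t(\lambda,z/\sqrt\lambda,\omega)$. The maps $g_t$ do not depend on earlier precisions.

### A.2 Proof of the Upper Bounds in Theorem 2

**Averaging and $\ell_1$-RCL.** The running average of $y_1,\dots,y_t$ belongs to $\mathsf{lin}$. It has variance at most $1/t$, so its ratio is at most $\kappa$. By (3), the ratio of $\ell_1$-RCL is at most $T(3+4\log(\kappa T))$. These two learners give the bound for $\mathsf{ols}$.

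**$\ell_2$-RCL.** With strength $\mu$, the update is $w_t=w_{t-1}+a_t(y_t-w_{t-1})$, where $a_t=\lambda_t/(\lambda_t+\mu)$. The mean squared error obeys
$$V_t=(1-a_t)^2V_{t-1}+a_t^2/\lambda_t.$$
We have
$$\frac{a_t^2}{\lambda_t}\le\frac{a_t}\mu\le\frac{1-(1-a_t)^2}\mu,\qquad\prod_{u=s+1}^t(1-a_u)\le\frac\mu{\mu+\Lambda_t-\Lambda_s}.$$
If the rule is used after time $s$, it follows that
$$\Lambda_tV_t\le\Lambda_t\Big(\frac{\mu V_s}{\mu+\Lambda_t-\Lambda_s}+\frac1\mu\Big)\le(\Lambda_s+\mu)V_s+\frac{\kappa T}\mu.\tag{7}$$
Taking $s=1$ and $\mu=\sqrt{\kappa T}$ gives $R\le1+2\sqrt{\kappa T}$. Together with averaging, this gives the bound for $\mathsf{lin}$.

**The biased learner.** It remains to treat $\mathsf{all}$ when $\sqrt\kappa\le T\le\kappa^2$. Set
$$L=\log(\kappa T),\qquad m=(\kappa T)^{1/3},\qquad K=\lceil L\rceil,\qquad b=\sqrt{128L}.$$
Note that $m^2\ge\kappa$. Use the seed to draw independent $J_t\sim\mathrm{Poisson}(\lambda_t/m)$. The stored weight is an estimate plus $b$ times a countdown. The learner starts with $w_1=y_1+b(K-J_1)_+$. For $t\ge2$ it does the following.

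1. Let $N$ be the element of $\{0,\dots,K\}$ nearest to $(w_{t-1}-y_t)/b$, and put $v=w_{t-1}-bN$.
2. Put $a_t=1-e^{-\lambda_t/m}$ if $N\ge1$, and $a_t=\lambda_t/(\lambda_t+m^2)$ if $N=0$.
3. Output $w_t=v+a_t(y_t-v)+b(N-J_t)_+$.

The increment $w_t-w_{t-1}$ depends only on $\lambda_t$, $y_t-w_{t-1}$ and the seed. So this is a weights-only learner.

**The risk under correct decoding.** Consider the ideal process in which step 1 always returns the true countdown. Its output is $v_t+bN_t$, where $N_t=(K-J_1-\dots-J_t)_+$.

Realize $J_t$ as the number of points of a unit-rate Poisson process in $(\Lambda_{t-1}/m,\Lambda_t/m]$. Let $\Gamma$ be its $K$-th arrival time. Let $\nu$ be the first $t$ with $\Lambda_t\ge m\Gamma$, and $\nu=\infty$ if there is none. Then $N_t=0$ exactly when $t\ge\nu$.

Condition on the Poisson process. Now $v_t$ is a fixed convex combination of $y_1,\dots,y_t$, so it is Gaussian with mean $\theta$ and variance $V_t\le1$. For $t\le\nu$,
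$$V_t\le e^{2-2\Lambda_t/m}+1/m.$$
For $t=1$, this follows by separating the cases $\lambda_1\le m$ and $\lambda_1>m$. The induction step uses $a_t\le\lambda_t/m$, which gives $a_t^2/\lambda_t\le(1-(1-a_t)^2)/m$.

If $t<\nu$, then $\Lambda_t$ times the conditional mean squared error is at most $m\Gamma(1+b^2K^2)$. If $t\ge\nu$, use $\Lambda_\nu\le m\Gamma+\kappa\le m\Gamma+m^2$ and apply (7) with $s=\nu$ and $\mu=m^2$:
$$\Lambda_tV_t\le(m\Gamma+2m^2)\big(e^{2-2\Gamma}+1/m\big)+m.$$
We have $\mathbb E\Gamma=K$, $\mathbb Ee^{-2\Gamma}=3^{-K}\le1/m$, and $\Gamma e^{2-2\Gamma}\le2$. Adding the two bounds and taking expectations shows that the ideal process has ratio at most $Cmb^2K^3\le CmL^4$.

**Decoding errors.** The true and ideal processes agree unless $|v_{t-1}-y_t|\ge b/2$ for some $t$. Given the Poisson process, each difference is a centered Gaussian of variance at most $2$. So this event has probability at most $2Te^{-b^2/16}$.

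The true process always satisfies $|e_t|\le\sum_{s\le t}(|\xi_s|+2bK)$, which gives $(\mathbb Ee_t^4)^{1/4}\le3TbK$. By Cauchy–Schwarz, decoding errors add at most
$$\kappa T\,(3TbK)^2\big(2Te^{-b^2/16}\big)^{1/2}\le Cb^2K^2$$
to the ratio. Since $L\le3\log\kappa$, the upper bounds follow. ∎

### A.3 Proof of the Lower Bounds in Theorem 2

We first prove two lemmas about the chain (6). Let $T$ be a power of two, and let $g_2,\dots,g_T$ be arbitrary measurable maps. For each $s\in\{1,2,4,\dots,T/2\}$, suppose we are given a run of the chain started at time $s$ from a random point independent of the later noise. Using that run, define
$$\epsilon_s^2:=\mathbb E\Big[\sum_{t=s}^{2s}x_t^2+sx_s^2+sx_{2s}^2\Big],\qquad\epsilon:=\sum_s\epsilon_s.\tag{8}$$
A small $\epsilon$ means that the maps can preserve accurate weights on every dyadic block of time.

**Lemma 7 (Preserving accuracy forces small updates).** *If $\epsilon$ is below an absolute constant, there are numbers $\beta_2,\dots,\beta_T$ such that*
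$$\sum_{t=2}^T\mathbb E\big[|g_t(\xi)-\beta_t|\wedge1\big]\le C\epsilon,\qquad\max_{u\le T}\Big|\sum_{t=2}^u\beta_t\Big|\le C\epsilon.$$

*Proof.* It suffices to prove both bounds on each block $s<t\le2s$, with $\epsilon_s$ in place of $\epsilon$.

*Change of measure.* Let $P$ be the joint law of the inputs $Z_t=\xi_t-x_{t-1}$ on the block. Let $Q$ make them independent standard Gaussians. The chain rule given $x_s$, followed by convexity, yields
$$\mathrm{KL}(P\|Q)\le\tfrac12\sum_{t=s}^{2s-1}\mathbb Ex_t^2\le\epsilon_s^2.$$
For $f\ge0$, the Gibbs variational inequality gives
$$\tfrac12\mathbb E_Q[f\wedge1]\le1-\mathbb E_Qe^{-f}\le-\log\mathbb E_Qe^{-f}\le\mathbb E_Pf+\epsilon_s^2.$$
Let $S_u:=\sum_{t=s+1}^ug_t(Z_t)$. Along the given run, $S_u=x_u-x_s$. Taking $f=S_u^2$ and $f=sS_{2s}^2$ gives
$$\mathbb E_Q[S_u^2\wedge1]\le6\epsilon_s^2,\qquad\mathbb E_Q[sS_{2s}^2\wedge1]\le6\epsilon_s^2.\tag{9}$$

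*From the sum to its terms.* Under $Q$ the summands are independent. Let $\chi_t$ be their characteristic functions. Since $1-\cos v\le2(v^2\wedge1)$, (9) implies $\prod_t|\chi_t(\alpha)|\ge1-12\epsilon_s^2$ for $0\le\alpha\le\sqrt s$. Therefore
$$\sum_t\mathbb E\big[1-\cos\big(\alpha(g_t(\xi)-g_t(\xi'))\big)\big]=\sum_t\big(1-|\chi_t(\alpha)|^2\big)\le-2\log(1-12\epsilon_s^2)\le C\epsilon_s^2.$$
Average over $\alpha\in[0,\sqrt s]$ and use $1-(\sin v)/v\ge c(v^2\wedge1)$. This gives
$$\sum_t\mathbb E\big[s(g_t(\xi)-g_t(\xi'))^2\wedge1\big]\le C\epsilon_s^2.$$
For each $t$, fix a value $\beta_t$ of $g_t(\xi')$ for which $q_t:=\mathbb E[s(g_t(\xi)-\beta_t)^2\wedge1]$ is at most its average over $\xi'$. Then $\sum_tq_t\le C\epsilon_s^2$. Splitting at $|g_t(\xi)-\beta_t|=s^{-1/2}$ gives
$$\gamma_t:=\mathbb E\big[|g_t(\xi)-\beta_t|\wedge1\big]\le\sqrt{q_t/s}+q_t.$$
The block has $s$ terms, so $\sum_t\gamma_t\le C\epsilon_s$ by Cauchy–Schwarz.

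Finally, $|\cdot|\wedge1$ is subadditive, so (9) gives
$$\Big|\sum_{t=s+1}^u\beta_t\Big|\wedge1\le\mathbb E_Q[|S_u|\wedge1]+\sum_t\gamma_t\le C\epsilon_s<1.$$
The truncation on the left can therefore be removed. ∎

Write $\rho(x):=\mathbb E[x_T^2\mid x_1=x]$.

**Lemma 8 (Small errors cannot be removed).** *There are absolute constants $c_1\in(0,1/8]$ and $L_0$ with the following property. Let $L\ge\max\{L_0,\log T\}$ and $h=L^{-1/2}$. If $\epsilon\le c_1h$, then*
$$\rho(x)+\rho(x')\ge(x-x')^2/16\qquad\text{for all }x,x'\in[-h,h].$$

*Proof.* Assume $x\ne x'$. Take $\beta_t$ and $\gamma_t$ from the proof of Lemma 7. Put $f_t:=|g_t-\beta_t|\wedge1$, $\eta_t:=\gamma_t+e^{-2L}$ and $\eta:=\sum_t\eta_t$. Then
$$\eta/h\le Cc_1+\sqrt Le^{-L},$$
which is as small as we need for suitable $c_1$ and $L_0$. We may also assume that $6h\le1$ and that all partial sums of the $\beta_t$ lie in $[-h,h]$.

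Let $|a|\le3h$. For $|z|\le3\sqrt L$ we have $\varphi(z+a)\le e^9\varphi(z)$ and $|\varphi'(z+a)|\le C\sqrt L\,\varphi(z)$. Over $|z|>3\sqrt L$, both left-hand sides have integral at most $e^{-2L}$. Hence, for $|a|,|a'|\le3h$,
$$\int f_t(z)\varphi(z+a)\,dz\le C\eta_t,\qquad\int f_t(z)\,|\varphi(z+a)-\varphi(z+a')|\,dz\le\frac{C\eta_t}h|a-a'|.\tag{10}$$

*Confinement.* Consider the modified chain $x_t=x_{t-1}+g_t(Z_t)$ with $Z_t\sim\mathcal N(-[x_{t-1}],1)$, where $[\cdot]$ denotes clipping to $[-3h,3h]$. It agrees with (6) until it leaves that interval. From a start in $[-h,h]$, it can leave only if $\sum_tf_t(Z_t)\ge h$. By (10) and Markov's inequality, this has probability at most $C\eta/h\le1/8$.

*Coupling.* Run two modified chains from $x$ and $x'$, coupling $Z_t$ and $Z_t'$ maximally at each step. Let $D_t=x_t-x_t'$. Then
$$|D_t-D_{t-1}|\wedge1\le\big(f_t(Z_t)+f_t(Z_t')\big)\mathbf 1\{Z_t\ne Z_t'\}.$$
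Under a maximal coupling, the conditional expectation of the right side is the second integral in (10), with $a=[x_{t-1}]$ and $a'=[x_{t-1}']$. Also $|a-a'|\le|D_{t-1}|\wedge1$. Thus $\delta_t:=\mathbb E[|D_t-D_1|\wedge1]$ satisfies
$$\delta_t\le\delta_{t-1}+\frac{C\eta_t}h\big(|D_1|+\delta_{t-1}\big).$$
Iterating gives $\delta_T\le|D_1|(e^{C\eta/h}-1)\le|D_1|/8$. By Markov's inequality, $|D_T|\ge|D_1|/2$ with probability at least $3/4$.

With probability at least $1/2$, therefore, neither chain leaves the interval and $x_T^2+x_T'^2\ge D_T^2/2\ge D_1^2/8$. Paths that stay in the interval have the same law under the modified and original chains. The claim follows. ∎

We now prove the three lower bounds.

**Applying the lemmas to a learner.** The optimal ratios are nondecreasing in $T$, so we may assume that $T\le\kappa^2$ and that $T$ is a power of two. Since $R\ge1/2$, we may also assume that $\kappa$ exceeds a large constant. Put $L=\log(\kappa T)\le3\log\kappa$ and $h=L^{-1/2}$.

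Fix a learner with finite ratio $R$. Present $s$ tasks of precision $\kappa$, followed by tasks of precision $\lambda$. For $t\ge s$ we have $\mathbb Ex_t^2\le\lambda R/(\kappa s)$. Use these runs, conditionally on the seed, to define the quantities $\epsilon_s(\lambda)$ and $\epsilon(\lambda)$ in (8). Write $\rho_\lambda$ for the corresponding function $\rho$. Averaging over the seed gives
$$\mathbb E\,\epsilon_s(\lambda)^2\le4\lambda R/\kappa,\qquad\mathbb E\,\epsilon(\lambda)\le3L\sqrt{\lambda R/\kappa}.$$

Let $\lambda_*:=c_2\kappa/(RL^3)$, where $c_2=(c_1/60)^2$. If $\lambda_*<1$, then $R\ge c_2\kappa/L^3$ and all three lower bounds hold. Otherwise, let $\mathbb L:=\{1,4,16,\dots\}\cap[1,\lambda_*]$. A geometric sum gives
$$\mathbb E\sum_{\lambda\in\mathbb L}\epsilon(\lambda)\le6\sqrt{c_2}\,h=c_1h/10.$$
So with probability at least $0.9$ over the seed,
$$\epsilon(\lambda)\le c_1h\quad\text{for every }\lambda\in\mathbb L.\tag{11}$$

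**The class $\mathsf{ols}$.** Let every task have precision $1$. Then $x_1\sim\mathcal N(0,1)$ is independent of the seed. Under (11), Lemma 8 gives $\rho_1(x)+\rho_1(-x)\ge x^2/4$ on $[0,h]$. The lemma also applies with horizon $T/2$, and is trivial when that horizon is $1$. Integrating over $x$ and the seed yields
$$\mathbb Ee_t^2\ge cL^{-3/2}\quad\text{for }t\in\{T/2,T\}.\tag{12}$$
Hence $R\ge cTL^{-3/2}$.

**The class $\mathsf{lin}$.** At time $T/2+1$, present a task of precision $\lambda=\min\{\sqrt{\kappa T},\kappa\}$. The learner moves by $a(y_t-w_{t-1})$, where $a$ does not depend on earlier tasks.

If $|a|\ge1/2$, give the earlier tasks precision $\kappa$. Then $R\ge(\kappa T/2)/(4\lambda)\ge\lambda/8$. If $|a|<1/2$, give them precision $1$. Then (12) gives $R\ge\lambda(1-a)^2\,\mathbb Ee_{T/2}^2\ge c\lambda L^{-3/2}$.

**The class $\mathsf{all}$.** We may assume $R\le c_3T/L^2$ for a small constant $c_3$, since otherwise we are done. Put $\lambda_1:=40RL$. This lies in $[1,\kappa]$ because $R\ge1/2$ and $\lambda_*\ge1$. Let $e$ and $e^\circ$ be the errors after a first task of precision $\lambda_1$ and $\kappa$, respectively.

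We have $\mathbb Ee^2\le R/\lambda_1=h^2/40$. Following either first task by $T-1$ tasks of precision $\lambda$ gives
$$\mathbb E\rho_\lambda(\sqrt\lambda\,e)\le2R/T,\qquad\mathbb E\rho_\lambda(\sqrt\lambda\,e^\circ)\le2R/T.$$
Put $r:=160RL/T$, and note that $|\mathbb L|\le L$. By Markov's inequality, we can fix a seed that satisfies (11) and for which
$$\mathbb E[e^2\mid\omega]\le\frac{h^2}4,\qquad\sum_{\lambda\in\mathbb L}\mathbb E\big[\rho_\lambda(\sqrt\lambda\,e)+\rho_\lambda(\sqrt\lambda\,e^\circ)\mid\omega\big]\le\frac r4.\tag{13}$$
All probabilities below are conditional on this seed.

For $\lambda\in\mathbb L$, define
$$A_\lambda:=\{x\in[-h,h]:\rho_\lambda(x)\le r\}.$$
By Lemma 8, its diameter is at most $\sqrt{32r}$. This is at most $h/4$ when $c_3$ is small.

Next, $\mathbb E[\lambda(e^\circ)^2]\le\epsilon_1(\lambda)^2\le h^2/64$. Together with (13), this shows that $\sqrt\lambda\,e^\circ\in A_\lambda\cap[-h/4,h/4]$ with probability at least $1/2$. That intersection is therefore nonempty, and so
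$$A_\lambda\subseteq[-h/2,h/2].$$

By (13), with probability at least $1/2$ we have $|e|\le h$ and $\rho_\lambda(\sqrt\lambda\,e)\le r$ for every $\lambda\in\mathbb L$. On this event,
$$\sqrt\lambda\,|e|\le h\ \Longrightarrow\ \sqrt\lambda\,e\in A_\lambda\ \Longrightarrow\ \sqrt{4\lambda}\,|e|\le h.$$
Induction from $\lambda=1$ gives $\sqrt{\bar\lambda}\,e\in A_{\bar\lambda}$, where $\bar\lambda:=\max\mathbb L\ge\lambda_*/4$.

Thus $e$ lies in a fixed interval of length $\sqrt{32r/\bar\lambda}$ with probability at least $1/2$. By (5), $\sqrt{32r\lambda_1/\bar\lambda}\ge1/2$. Substituting the definitions of $r$, $\lambda_1$ and $\lambda_*$ gives $R^3\ge c\kappa T/L^5$. In all cases,
$$R\ge c\min\Big\{\frac T{L^2},\ \Big(\frac{\kappa T}{L^5}\Big)^{1/3},\ \frac\kappa{L^3}\Big\}.\qquad∎$$

### A.4 Proof of Theorem 3

**Linear learners.** Put $\mu=\sqrt\kappa$. For $\ell_2$-RCL with strength $\mu$,
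$$\Lambda_2\mathbb Ee_2^2=1+\frac{\lambda_2}{(\lambda_2+\mu)^2}\cdot\frac{(\lambda_1-\mu)^2}{\lambda_1}\le1+\frac{(\mu-1)^2}{4\mu}=\frac{(\mu+1)^2}{4\mu}.$$
Conversely, take $\lambda_2=\mu$, and let $a$ be the learner's step size. Averaging $\Lambda_2\mathbb Ee_2^2$ over $\lambda_1\in\{1,\kappa\}$ gives
$$\frac{(\mu+1)^2}{2\mu}\big(a^2+(1-a)^2\big)\ge\frac{(\mu+1)^2}{4\mu}.$$

For the other two classes, write
$$\ell:=\log\kappa,\qquad\zeta:=\sqrt{\lambda_1}\,e_1,\qquad F(s):=s^{-2}\,\mathbb E[\zeta^2;|\zeta|\le s].$$
Fix $\delta\in(0,1/2)$. We let $\kappa\to\infty$ first and $\delta\to0$ afterwards.

**Upper bounds.** Output $w_1=y_1+M/\sqrt{\lambda_1}$, where $M\in[0,\sqrt\ell/\log\ell]$ is drawn from the seed. Then $\zeta=\xi_1+M$, and the ratio at time $1$ is $\mathbb E\zeta^2\le1+\ell/\log^2\ell$.

Put $\tau=(1+\delta)\sqrt{2\ell}$. Output $w_2=y_2$ if $\sqrt{\lambda_2}\,|y_2-w_1|>\tau$, and $w_2=w_1$ otherwise. With $r=\lambda_2/\lambda_1\ge1/\kappa$ and $u=\sqrt r\,\zeta$,
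$$\Lambda_2\mathbb Ee_2^2=(1+1/r)\,\mathbb E[\xi_2^2;|\xi_2-u|>\tau]+(1+1/r)\,\mathbb E[u^2;|\xi_2-u|\le\tau].$$

If $r\ge\delta$, the first term is at most $1+1/\delta$. If $r<\delta$, then given $M$, the variable $\xi_2-u$ is Gaussian with mean $o(\sqrt\ell)$ and variance at most $1+\delta$. So $\mathbb P(|\xi_2-u|>\tau)\le\kappa^{-1-\delta+o(1)}$. Splitting at $\xi_2^2=4\ell$ shows that the first term is then $o(1)$.

The second term is at most $(1+r)\mathbb E\zeta^2$. This is $o(\ell/\log\ell)$ if $r\le\sqrt{\log\ell}$. For larger $r$, use $1+1/r=1+o(1)$ and
$$\begin{aligned}\mathbb E[u^2;|\xi_2-u|\le\tau]&\le\mathbb E[u^2;|u|\le(1+\delta)\tau]+\mathbb E[(\tau+|\xi_2|)^2;|\xi_2|>\delta\tau]\\&\le(1+\delta)^2\tau^2\sup_sF(s)+o(1).\end{aligned}$$
Altogether,
$$R\le\big(2(1+\delta)^4+o(1)\big)\,\ell\,\sup_sF(s)+o(\ell/\log\ell).$$

The choice $M=0$ has $\sup F=c_*$, which gives the bound for $\mathsf{ols}$.

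For $\mathsf{all}$, take $M$ log-uniform on $[\log\ell,\sqrt\ell/\log\ell]$. The range of $\log M$ has length $W=(\frac12+o(1))\log\ell$, and $\mathbb E[M^2;M\le s]\le s^2/(2W)$. With $\beta=(\log\ell)^{-1/2}$, we have $|\xi_1|\le\beta M$ except with probability at most $2\ell^{-1/2}$. Hence
$$\sup_sF(s)\le\Big(\frac{1+\beta}{1-\beta}\Big)^2\frac1{2W}+2\ell^{-1/2}=\frac{1+o(1)}{\log\ell}.$$

**Lower bounds.** Since $c_*\le1$, we may assume $R\le2\ell$. Put $x=\sqrt{2(1-2\delta)\ell}$ and fix $\lambda_2\in[1,\ell^3]$. Let $g=g_2$ be as in (6), and put $\rho(u):=\mathbb E_\xi(u+g(\xi-u))^2$.

After a first task of precision $\kappa$, the variable $u^\circ=\sqrt{\lambda_2}\,e_1$ satisfies
$$\mathbb E\big[(u^\circ)^2+\rho(u^\circ)\big]\le2R\lambda_2/\kappa\le4\ell^4/\kappa.$$
Outside a set of seeds of probability at most $4\ell^4\kappa^{-\delta}$, there is therefore a point $u_0$ with $u_0^2+\rho(u_0)\le\kappa^{\delta-1}$. For such seeds, $|u_0|\le1$ and $\mathbb P(|g(\xi-u_0)|>1)\le2\kappa^{\delta-1}$.

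By the Neyman–Pearson lemma, uniformly over $|u|\le x$,
$$\mathbb P\big(|g(\xi-u)|>1\big)\le\Phi\big(\Phi^{-1}(2\kappa^{\delta-1})+x+1\big)=o(1).$$
The last step uses $\Phi^{-1}(2\kappa^{\delta-1})\sim-\sqrt{2(1-\delta)\ell}$. Consequently, for $|u|\le x$,
$$\rho(u)\ge(1-o(1))(|u|-1)_+^2\ge(1-o(1))u^2-2x.$$

Now take $\lambda_1=\ell$, $s_0=1/\log\ell$ and $s_1=\sqrt\ell\log\ell$. For $s\in[s_0,s_1]$, choose $\lambda_2=\ell x^2/s^2$, which lies in $[1,\ell^3]$ for large $\kappa$. Then $\sqrt{\lambda_2}\,e_1=x\zeta/s$. The exceptional seeds cost at most $4x^2\ell^4\kappa^{-\delta}=o(1)$. So, uniformly in $s$,
$$R\ge\mathbb E\rho(x\zeta/s)\ge(1-o(1))\,x^2F(s)-3x.\tag{14}$$

For $\mathsf{ols}$, $\zeta$ is standard Gaussian. The maximizer of $F$ lies in $[s_0,s_1]$ for large $\kappa$, and (14) gives the claim.

For a general learner, Fubini's theorem gives
$$\int_{s_0}^{s_1}F(s)\frac{ds}s\ge\frac12\Big(1-\mathbb P(|\zeta|<s_0)-\frac{\mathbb E\zeta^2}{s_1^2}\Big)=\frac12-o(1).$$
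Here we used (5) and $\mathbb E\zeta^2\le R\le2\ell$. Since $\log(s_1/s_0)=(\frac12+o(1))\log\ell$, some $s$ has $F(s)\ge(1-o(1))/\log\ell$. Substituting this in (14) completes the proof. ∎

### A.5 Proof of Proposition 1

Fix a coordinate, and let $e_t$ be its error in the original units. Suppose $t\ge2$ and $\lambda=\lambda_i^{(t)}>0$. Put $v=\sigma/\sqrt{n\lambda}$ and $\tau^2=2\log(T/\lambda)$. The OLS estimate from task $t$ has error $v\xi_t$.

The problem (2) separates over coordinates. Its solution makes $e_t$ the projection of $e_{t-1}$ onto $[v(\xi_t-\tau),\,v(\xi_t+\tau)]$. Therefore
$$|e_t|\le v(\tau+|\xi_t|),\qquad|e_t|\le\max\big\{|e_{t-1}|,\ v(|\xi_t|-\tau)_+\big\}.$$
Also
$$\mathbb E(|\xi|-\tau)_+^2=2\int_0^\infty z^2\varphi(z+\tau)\,dz\le e^{-\tau^2/2}=\lambda/T.$$
It follows that
$$\mathbb Ee_t^2\le\frac{\sigma^2}{n\lambda}\Big(2+4\log\frac T\lambda\Big),\qquad\mathbb Ee_t^2\le\mathbb Ee_{t-1}^2+\frac{\sigma^2}{nT}.$$
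The first inequality also holds for $t=1$, and the second also holds when $\lambda=0$.

Multiplying the first inequality by $\lambda$ and summing gives the bound on $\mathbb E\mathcal I$. The second gives $\mathbb Ee_T^2-\mathbb Ee_t^2\le\sigma^2/n$, and hence the bound on $\mathbb E\mathcal F$. For (3), apply the first inequality at a time when $\bar\lambda_i$ is attained, apply the second afterwards, and use $\bar\lambda_i\le1$. ∎

### A.6 Proof of Examples

**Example 4.** Substitute the eigenvalues into Proposition 1. ∎

**Example 5.** Condition on the inputs. The empirical covariance matrices are diagonal, with entries in $\{0\}\cup[1/n,1]$. On a coordinate that is never observed, both methods output $0$. On any other coordinate, JL has mean squared error at least $\sigma^2/(2n\bar\lambda_i)$. By (3), that of $\ell_1$-RCL is at most $6+8\log(2n)$ times as large. The population covariances are diagonal, so the population excess risk is a nonnegative combination of these coordinate errors. ∎

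**Example 6.** Put $\mu=\sqrt\kappa$ and draw $\Pi$ uniformly. In the units of Section A.1, the two OLS estimates are independent given $\Pi$, with laws $\hat w_k\sim\mathcal N(w^*,H_k^{-1})$. Here $H_1=\mu^2\Pi+(I-\Pi)$ and $H_2=\mu I$.

Let $\Delta=\hat w_2-\hat w_1$. The learner outputs $\hat w_1+g$, where $g$ depends only on $\Delta$ and independent randomness. JL outputs $\hat w_1+A\Delta$, where $A=(H_1+H_2)^{-1}H_2$. Given $\Pi$, the error of JL is uncorrelated with $\Delta$, and hence independent of it. The risk of JL is $d$, so the learner's risk is
$$d+\mathbb E\big[(g-A\Delta)^\top(H_1+H_2)(g-A\Delta)\big].$$

Given $\Delta$, the law of $\Pi$ is invariant under conjugation by $O=2\Delta\Delta^\top/\|\Delta\|^2-I$. So $g$ and $Og$ have the same conditional cost. By convexity, we may replace $g$ by $(g+Og)/2$, which equals $a\Delta$ for a scalar $a$.

Write $\|\Pi\Delta\|^2=(\mu^{-2}+\mu^{-1})U$ and $\|(I-\Pi)\Delta\|^2=(1+\mu^{-1})V$, where $U$ and $V$ are independent $\chi^2_{d/2}$ variables. The quadratic form equals
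$$\frac{(1+\mu)^2}\mu\Big[\Big(a-\frac1{1+\mu}\Big)^2U+\Big(a-\frac\mu{1+\mu}\Big)^2V\Big]\ge\frac{(\mu-1)^2}{2\mu}\,(U\wedge V).$$
Finally,
$$\mathbb E[U\wedge V]=\frac d2-\frac12\mathbb E|U-V|\ge\frac d2\Big(1-\sqrt{2/d}\Big).$$
Dividing the risk by $d$ proves the bound on average over $\Pi$, and therefore for some $\Pi$. ∎
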